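# Robust confidence sets for high order derivatives of regression functions: a Kakeya obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under i.i.d. symmetric errors, kernel M-estimators of the derivatives of a regression function are as efficient as location M-estimators. We show that the two problems separate when, under a regular fixed design, each response follows the model with a small probability $\alpha$ and is otherwise arbitrary. Suppose that the $k$-th derivative is bounded and that the errors are, for instance, normal. In large samples, the smallest confidence set for a derivative of order $1\le\nu<k$ has measure $\alpha^{-1}(\log 1/\alpha)^{k-1+o(1)}$ as $\alpha\to0$, against order $\alpha^{-1}$ for location. We also find the dependence on the error scale and on the smoothness constant. The lower bound is a Kakeya construction. The upper bound rests on an area estimate for unions of polynomial graphs of any degree, in which the power of the logarithm is sharp up to an arbitrarily small loss.

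*AMS Subject Classification:* Primary 62G35, Secondary 62G15, 42B25.

*Key words and phrases:* Robust Estimation, Derivatives, Contamination, Confidence Sets, Kakeya Sets.

## 1 Introduction

Kernel estimators of derivatives under fixed designs were studied by Gasser and Müller (1984). Härdle and Gasser (1985) made them resistant by applying a bounded score to the residuals. Boente and Rodriguez (2006) observed that this creates a bias beyond the second derivative, and removed it. Their estimator of $\varphi^{(\nu)}$ is asymptotically normal, and the error law enters its variance exactly as it does for a location M-estimator. Any proportion of gross errors is allowed, provided that they are i.i.d. and symmetric. In this sense, outliers harm a derivative no more than they harm a location parameter.

We ask how far this principle extends to arbitrary outliers. Let each response follow the model with probability $\alpha$. When $\alpha\le1/2$ no point estimator is reliable, but one can still report a confidence set or a list of candidates. For location, with error scale $\sigma$, the necessary measure is of order $\sigma/\alpha$. If $|\varphi^{(k)}|\le L$, the usual balance with the smoothing bias then suggests the measure $\alpha^{-1}\max\{\sigma,L^{\nu/k}\sigma^{1-\nu/k}\}$ for $\varphi^{(\nu)}$.

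We show that no procedure achieves this. The scale $\sigma$ has to be replaced by $\sigma(\log1/\alpha)^{k-1}$. With that change the formula is correct in large samples, up to constants if $k=2$ and up to a factor $(\log1/\alpha)^\epsilon$ if $k\ge3$. The lower bound needs a mild condition on the error density. The upper bound needs a regular design and known $\alpha$, $\sigma$ and $L$.

Nonparametric regression under the contamination model of Huber (1964), with few outliers, was treated by Du et al. (2018). Lists for a majority of outliers were studied by Charikar, Steinhardt and Valiant (2017) and, in linear regression with random covariates, by Karmalkar, Klivans and Kothari (2019) and Diakonikolas et al. (2021). Kane, Karmalkar and Price (2017) showed that lists of polynomials can grow exponentially with the degree when $\alpha=1/2$. We know of no earlier result on the dependence on $\alpha$ for derivatives.

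The logarithm appears because curves with different derivatives can overlap heavily. Consider a planar set containing the graph of a polynomial of degree $d$ with every leading coefficient in $[0,1]$. For $d=1$, the least area of its $\delta$-neighbourhood is of order $1/\log(1/\delta)$ (Córdoba, 1977; Keich, 1999). For $d=2$, Yang and Zhong (2024), refining Kolasa and Wolff (1999), reached area $(\log1/\delta)^{-2}$, and they asked whether the known estimates admit logarithmic versions. The best published lower bounds that we know for $d\ge2$ are of order $\delta^\epsilon$, due to Wolff (1997) for circles and to Zahl (2023) for every $d$. Such bounds lose a power of $\alpha$ in our problem, which hides the effect. We prove the lower bound $(\log1/\delta)^{-d-\epsilon}$ for every $d$, and allow Lipschitz perturbations of the polynomials.

Section 2 describes the model and the confidence set. Section 3 gives the lower bound, and Section 4 shows that it is nearly attained. Section 5 contains some comments. Proofs are collected in the Appendix.

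## 2 Confidence sets for the derivative of order ν

Fix integers $1\le\nu<k$, a point $t_0\in[0,1]$, and constants $\sigma>0$, $L\ge0$ and $0<\alpha\le1/3$. Let $\Sigma$ be the class of functions on $[0,1]$ whose derivative of order $k-1$ is Lipschitz with constant $L$. At fixed points $0\le t_1\le\dots\le t_n\le1$ we observe independent responses

$$y_i\sim\alpha\,F\Big(\frac{\cdot-\varphi(t_i)}{\sigma}\Big)+(1-\alpha)\,Q_i,\qquad\varphi\in\Sigma,\tag{1}$$

where the distributions $Q_i$ are arbitrary. A jointly measurable random set $S\subset\mathbb R$ has *level* $\pi$ if $P(\varphi^{(\nu)}(t_0)\in S)\ge\pi$ for all $\varphi\in\Sigma$ and all $Q_i$. We write $|S|$ for its Lebesgue measure. Put

$$\Lambda=\log(1/\alpha),\qquad U=\sigma\Lambda^{k-1},\qquad h=\min\{1,(U/L)^{1/k}\},$$

$$\Delta=Uh^{-\nu}=\max\{U,\;L^{\nu/k}U^{1-\nu/k}\}.\tag{2}$$

Choose a window in $[0,1]$ of length $h$ that contains $t_0$, and divide it into $\lceil\sqrt n\,\rceil$ equal blocks. Call $\phi\in\Sigma$ *compatible* if, in every block, a fraction at least $\alpha/4$ of the observations satisfy $|y_i-\phi(t_i)|\le\sigma$. Define

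$$\widehat S=\{\phi^{(\nu)}(t_0):\ \phi\text{ is compatible}\}.\tag{3}$$

**Remark 2.1.** In the location model, call a number compatible if $\alpha n/4$ observations lie within $\sigma$ of it. At most $4/\alpha$ compatible numbers can be mutually more than $2\sigma$ apart, so the corresponding set has measure $O(\sigma/\alpha)$. Under **C.1** and **C.2** below, the argument at the end of the proof of Theorem 3.1 shows that this order is optimal for small $\alpha$.

## 3 Lower bound

We make the following assumptions, which hold for every bounded unimodal density.

**C.1.** $F$ has a density $f$.

**C.2.** There is a function $\bar f$ with $C_F=\int\bar f<\infty$ such that $f(y+s)\le\bar f(y)$ for all $y$ and all $|s|\le1$.

**Theorem 3.1.** *Under* **C.1** *and* **C.2**, *there are $c,\alpha_0>0$, depending only on $k$ and $C_F$, with the following property. For $\alpha\le\alpha_0$, every $n$ and every design, one distribution $P$ of the sample satisfies (1) for a family of functions in $\Sigma$ whose derivatives $\varphi^{(\nu)}(t_0)$ fill an interval of length $c\Delta/\alpha$. Consequently, every set $S$ of level $\pi$ satisfies*

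$$E_P|S|\ge c\,\pi\,\Delta/\alpha .$$

**Remark 3.1.** Suppose that a list of $M$ numbers contains, with probability $\pi$, one within $\Delta'$ of $\varphi^{(\nu)}(t_0)$. The theorem gives $2M\Delta'\ge c\pi\Delta/\alpha$. Hence a list of the size $O(1/\alpha)$ that suffices for location cannot have error of smaller order than $\Delta$.

## 4 Attainability

For the upper bound we need neither symmetry nor a density.

**A.1.** The points $0,t_1,\dots,t_n,1$ have gaps $O(1/n)$.

**A.2.** $F$ gives mass at least $1/2$ to $[-1,1]$.

**Theorem 4.1.** *Assume* **A.1** *and* **A.2**. *The level of $\widehat S$ tends to one as $n\to\infty$. For each $\epsilon>0$ there is $C=C(k,\epsilon)$ such that, for all large $n$ and every sample, $\widehat S$ is covered by $C\Lambda^\epsilon/\alpha$ intervals of length $2\Delta$. If $k=2$, this holds with $\epsilon=0$.*

Here the required sample size depends on $k,\epsilon,\alpha,h$ and the constant in **A.1**.

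**Remark 4.1.** Under all four assumptions, for $\alpha\le\alpha_0$ and large $n$, the two theorems give

$$c\,\frac{\Delta}{\alpha}\;\le\;\inf_{S\text{ of level }0.95}\ \sup_{\varphi,Q_i}E|S|\;\le\;C\,\Lambda^{\epsilon}\,\frac{\Delta}{\alpha},$$

with constants that do not depend on $\alpha$, $\sigma$ or $L$.

Theorem 4.1 is a consequence of the following geometric result.

**Theorem 4.2.** *Let $1\le\nu\le d$, $x_0\in[0,1]$, $N\ge3$ and $\epsilon>0$. For $1\le i\le N$ let $g_i=p_i+e_i$, where $p_i$ is a polynomial of degree at most $d$, $|e_i|\le1$, and $e_i$ is 1-Lipschitz on $[0,1]$. Suppose that $|p_i^{(\nu)}(x_0)-p_j^{(\nu)}(x_0)|\ge1$ for $i\ne j$. Then*

$$E=\Big\{(t,y):\ 0\le t\le1,\ \min_i|y-g_i(t)|\le(\log N)^{-d}\Big\}$$

*has area at least $c(d,\epsilon)\,N(\log N)^{-d-\epsilon}$. If $d=1$, this holds with $\epsilon=0$.*

**Remark 4.2.** Take $\nu=d$ and $N=\lfloor1/\delta\rfloor$, and rescale. If a set contains the graph over $[0,1]$ of a polynomial of degree $d$ with every leading coefficient in $(0,1]$, then its vertical $\delta$-neighbourhood has area at least $c(\log1/\delta)^{-d-\epsilon}$. By Lemma P.1, the exponent $d$ cannot be lowered.

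## 5 Concluding Remarks

The equivalence between derivatives and location found by Boente and Rodriguez (2006) survives arbitrary contamination only up to a power of $\log(1/\alpha)$, and we have identified that power. For fixed $\sigma$ and $L$ it equals $k-1$, whatever the order $\nu\ge1$. When $L\ge U$, the bandwidth in (2) exceeds the usual $(\sigma/L)^{1/k}$ by the factor $\Lambda^{(k-1)/k}$, and the loss in measure falls to $\Lambda^{(k-1)(1-\nu/k)}$, up to $\Lambda^\epsilon$.

We do not know whether the factor $\Lambda^\epsilon$ can be removed for $k\ge3$. We also make no claim about computing (3) efficiently, or about adapting to $\alpha$, $\sigma$ and $L$.

## P Appendix: Proofs

Let $d=k-1$, and let $\mathcal P$ be the space of polynomials of degree at most $d$, identified with $\mathbb R^{d+1}$ by their coefficients. Put

$$\|p\|_{t,\ell}=\max_i\ \ell^i|p^{(i)}(t)|/i!,\qquad\|p\|=\|p\|_{0,1}.$$

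Moving $t$ by $O(\ell)$ changes $\|p\|_{t,\ell}$ by a bounded factor. Remez's inequality gives $|\{t\in[0,1]:|p(t)|\le4\}|\lesssim\|p\|^{-1/d}$. The constants in $\lesssim$ depend only on $d$, on small exponents such as $\epsilon$, and on the constants in the hypotheses. For a finite family, $|X|$ denotes its cardinality.

The first lemma is a Perron tree in the style of Keich (1999) and Yang and Zhong (2024). The uneven spacing of the contact points is what allows $\nu<d$.

**Lemma P.1.** *Let $1\le\nu\le d$, $m\ge1$ and $N=8^m$. There are $P_0,\dots,P_{N-1}\in\mathcal P$, the coefficient of $x^\nu$ in $P_l$ being $l$, such that for each $|x|\le1$ the set $\bigcup_l[P_l(x)-1,P_l(x)+1]$ is covered by $O(N)$ intervals of length $m^{-d}$.*

PROOF. For $1\le i\le3m$ let $z_i=(i-\frac12)/m-2$ and $s_i=\operatorname{sign}(z_i)|z_i|^{d/\nu}$, and put

$$R_i(x)=\frac{(x-s_i)^d}{\binom d\nu(-s_i)^{d-\nu}}.$$

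The coefficient of $x^\nu$ in $R_i$ is one. For $l=\sum_ia_i2^{i-1}$ with binary digits $a_i$, let $P_l=\sum_ia_i2^{i-1}R_i$.

Write $x=\operatorname{sign}(z)|z|^{d/\nu}$ and choose $j>m$ with $|z-z_j|\le1/m$. For $i\le j$ we have $|z-z_i|\le(j-i+1)/m\le2(j-i+1)|z_i|$. The mean value theorem gives

$$|R_i(x)|\lesssim|z-z_i|^d\Big(\frac{\max(|z|,|z_i|)}{|z_i|}\Big)^{d(d/\nu-1)}\lesssim m^{-d}(j-i+1)^{d^2/\nu}.$$

Hence $1+\sum_{i\le j}2^{i-1}|R_i(x)|\lesssim2^jm^{-d}$. The digits beyond the $j$-th take $N2^{-j}$ values, so the set is covered by $N2^{-j}$ intervals of length $O(2^jm^{-d})$. □

PROOF OF THEOREM 3.1. If $h=1$, let $q(x)=x^\nu$. If $h<1$, let $q$ be a fixed smooth function supported in $[-1,1]$, with $|q|\le1$ and $q(x)=x^\nu$ near zero. With $x=(t-t_0)/h$, define

$$\varphi_{l,a}(t)=c_0U\{P_l(x)+aq(x)\},\qquad0\le l<N,\quad0\le a\le1.$$

If $h=1$ these are polynomials of degree less than $k$. If $h<1$ then $Uh^{-k}=L$. So they all belong to $\Sigma$ for a small $c_0=c_0(k)\le1$. Their $\nu$-th derivatives at $t_0$ fill $[0,c_0\nu!N\Delta]$.

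Suppose that $m\ge\Lambda/3$, so that $Um^{-d}\lesssim\sigma$. For each $t\in[0,1]$, the values $\varphi_{l,a}(t)$ are then covered by $C_1N$ intervals of length $\sigma$, with $C_1=C_1(k)$. For $|x|\le1$ this is Lemma P.1, and for $|x|>1$ there are at most $N$ values. Let $m$ be the largest integer with $C_1C_F8^m\le1/\alpha$. For small $\alpha$ we do have $m\ge\Lambda/3$, and $N\ge1/(8C_1C_F\alpha)$.

We finish with the usual envelope argument; see Diakonikolas et al. (2021). Let $v_1,v_2,\dots$ be the centres of the intervals at $t_i$, and let $P^{(i)}$ have density proportional to $\sum_j\sigma^{-1}\bar f((y-v_j)/\sigma)$. The normalizing constant is at most $1/\alpha$. By **C.2**, $P^{(i)}$ dominates $\alpha$ times the law $F((\cdot-\varphi_{l,a}(t_i))/\sigma)$ for every $l$ and $a$. So $P=\bigotimes_iP^{(i)}$ has the form (1) for every $\varphi_{l,a}$. Integrating the coverage inequality over $[0,c_0\nu!N\Delta]$ gives the bound on $E_P|S|$. □

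The proof of Theorem 4.2 uses two known results. For a dyadic interval $I$ with left endpoint $t_I$, write $p_I(x)=p(t_I+|I|x)$. Let $\beta=d(d+1)$ and $\gamma(t)=(t,\dots,t^d)$.

**(D)** (Bourgain, Demeter and Guth, 2016; see Guo et al., 2021, Theorem 1.2 and Lemma 3.6.) For each dyadic $I\subset[0,1]$ of length $1/K$, let $G_I$ have Fourier support in $\{\gamma(t_I)+\sum_{i=1}^ds_i\gamma^{(i)}(t_I):|s_i|\le CK^{-i}\}$. Then $\|\sum G_I\|_\beta\lesssim K^\epsilon(\sum\|G_I\|_\beta^2)^{1/2}$.

**(Z)** (Zahl, 2023, Theorem 1.11.) Let $Y$ lie in the unit ball of $\mathcal P$, with $O(\rho/\delta)$ elements in each ball of radius $\rho\ge\delta$. Then

$$\int_0^1\!\!\int\#\{p\in Y:|y-p(t)|\le\delta\}^{1+1/d}\,dy\,dt\lesssim\delta^{1-\epsilon}|Y|.$$

We use (Z) in the following form. Let $Y\subset\mathcal P$ have diameter at most $D$, and let the values $p^{(\nu)}(x_0)$ be $W$-separated, where $1\le W\le D$. Put $V_w(p,t)=\#\{q\in Y:|q(t)-p(t)|\le w\}$. Then

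$$\sum_{p\in Y}\int_0^1V_w(p,t)^{1/d}\,dt\lesssim D^\epsilon(w/W)^{1/d}|Y|,\qquad w\ge W.\tag{P.1}$$

Indeed, $2w$ times the left side is at most $\iint\#\{p:|y-p(t)|\le2w\}^{1+1/d}$. Cover $[-2w,2w]$ by $O(w/W)$ intervals of length $2W$, and apply Minkowski's inequality and (Z), rescaled.

The next lemma is the passage from curves to cones of Pramanik and Seeger (2007). Frequencies on $\mathcal P$ are linear functionals $\xi$, and $\xi(1)$ is dual to the constant term.

**Lemma P.2.** *Let $a\ge1$. For each dyadic $I\subset[0,1]$ of length $1/K$, let the Schwartz function $G_I$ on $\mathcal P$ have Fourier support in*

$$\Gamma_I=\{\xi:\ 1/a\le|\xi(1)|\le1,\ \ |\xi((\cdot-t_I)^i)|\le(2|I|)^i|\xi(1)|\ \text{ for }1\le i\le d\}.$$

*Then $\|\sum G_I\|_\beta\lesssim(aK)^\epsilon(\sum\|G_I\|_\beta^2)^{1/2}$.*

PROOF. By the binomial formula, $I\subset I'$ implies $\Gamma_I\subset\Gamma_{I'}$. Let $K_1$ be the least power of two with $K_1\ge K^\epsilon$. A smooth partition of unity in $\xi(1)$, with $O(K_1^d\log2a)$ terms, reduces us to the case $\xi(1)=\xi_*(1+O(K_1^{-d}))$ for a fixed $\xi_*$.

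If $|I|\ge1/K_1$ and $\xi\in\Gamma_I$, Taylor's formula gives

$$\xi(\gamma)/\xi_*=\gamma(t_I)+\sum_{i=1}^dO(|I|^i)\gamma^{(i)}(t_I).$$

Apply (D) on each slice of $\mathcal P$ with fixed constant term, and integrate using Minkowski's inequality. This decouples $[0,1]$ into intervals of length $1/K_1$ at cost $O(K_1^\epsilon)$. The substitution $p\mapsto p_I$ preserves $\xi(1)$ and the form of the supports, so the step can be repeated inside each interval. After $O(1/\epsilon)$ steps we reach length $1/K$, at total cost $K^{O(\epsilon)}\log2a$. □

We now show that tangencies are rare. Let $\delta$ be small. A *pairing* consists of a family $X$ of $N\le\delta^{-2}$ elements of $\mathcal P$, repetitions allowed, and for each $t\in[0,1)$ a collection $M_t$ of disjoint pairs from $X$, measurable in $t$. Its *triples* are the $(p,q,t)$ with $\{p,q\}\in M_t$. They carry the product of counting measure and Lebesgue measure, and we write $r=p-q$. Each of $(p,t)$ and $(q,t)$ determines the triple.

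For functions of a triple, $A\preceq B$ means the following: for each $\eta>0$ there is $c>0$ such that $A\le\delta^{-\eta}B$ outside a set of triples of measure $O(\delta^cN)$. The constants are uniform over all pairings that satisfy the stated hypotheses. A bounded number of such relations can be chained.

An *$(I,w)$-cell* is a set of polynomials $p$ for which the coefficients of $p_I/w$ lie in a given unit lattice cube.

**Remark P.1.** (a) For each $t$, tile $\mathcal P$ by translates of a parallelepiped. Let $\mu$ be the number of members of $X$ in the tile of $p$, and $\mu^+$ the number in the tiles at bounded lattice distance from it. Then $\sum_p\mu^+/\mu\lesssim N$, so $\mu^+\preceq\mu$. Thus, up to $\preceq$, the count in a box around $p$ is unchanged if the sides are multiplied by constants, or if the box is replaced by a tile of comparable shape.

(b) Let $\ell$ be dyadic, and suppose that $\|r\|_{t,\ell}\lesssim w$ on all triples. For $|I|=\ell$ and an $(I,w)$-cell $T$ with corner $p_T$, let $X_T$ consist of the members at a sufficiently large bounded lattice distance from $T$. The pairs of $M_t$, $t\in I$, that have a member in $T$ lie in $X_T$. The substitution $p\mapsto(p-p_T)_I/w$ turns them into a pairing of polynomials of bounded norm. We call this *localizing at $(\ell,w)$*, and assign each triple to the cell of $p$. Since $\sum_I|I|\sum_T|X_T|\lesssim N$, a relation $\preceq$ valid in all the local pairings is valid in the original one.

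The next proof uses the high–low method of Guth, Solomon and Wang (2019). That method was combined with decoupling by Gan, Guo and Wang (2024) for projections; see also Maldague and Ortiz (2025) for tangencies of well-spaced circles.

**Lemma P.3.** *Let $a\le K\lesssim1/\delta$ be powers of two, let $w>0$, and let $I\ni t$ be dyadic of length $1/K$. Group the $(I,w)$-cells into stacks of $a$ consecutive cells in the direction of the constants. Let $\mu$, $\mu^*$ and $\mu^0$ be the numbers of members of $X$ in the $(I,w)$-cell of $p$, in its stack, and in the $([0,1),w)$-cell of $p$. Then*

$$\mu\preceq\mu^*/a+a^{\beta/2}\mu^0.$$

PROOF. We may take $w=1$. Fix $Z=\delta^{-\eta}$ and a power of two $v\le N$. Select the cells with

$$\mu>Z\mu^*/a\qquad\text{and}\qquad\mu>Z^{\beta+2}a^{\beta/2}v.$$

Each stack has fewer than $a/Z$ selected cells, and each $I$ has at most $N/(Z^{\beta+2}a^{\beta/2}v)$.

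Let $\vartheta\ge0$ be a Schwartz function on $\mathcal P$ with Fourier support in $[-1,1]^{d+1}$ and with $\vartheta\ge1$ on the ball of radius $2^{d+2}$. Put $G_I(p)=\sum_T\vartheta((p-p_T)_I)$, the sum running over the selected cells. If $p$ lies in a selected cell, then $G_I\ge1$ on the whole unit lattice cube containing $p$. Since $G_I\lesssim1$ and a cell has volume $K^{\beta/2}$,

$$\|G_I\|_\beta^\beta\lesssim K^{\beta/2}N/(Z^{\beta+2}a^{\beta/2}v).$$

On the Fourier support of $G_I$ we have $|\xi((\cdot-t_I)^i)|\le K^{-i}$ for $0\le i\le d$.

Convolve $G_I$ in the direction of the constants with $a^{-1}\vartheta_0(\cdot/a)$, where $\vartheta_0$ is Schwartz and $\widehat\vartheta_0=1$ on $[-1,1]$. Call the result $G_I^{\rm lo}$, and put $G_I^{\rm hi}=G_I-G_I^{\rm lo}$. The bound on the number of selected cells per stack, with the rapid decay of both kernels, gives $|G_I^{\rm lo}|\lesssim1/Z$ everywhere.

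The function $G_I^{\rm hi}$ has Fourier support in $\Gamma_{I'}$, where $I'\supset I$ has length $a/K$. Apply Lemma P.2 to the intervals $I'$, with $\epsilon$ small in terms of $\eta$, and the triangle inequality inside each of them. This gives

$$\Big\|\sum_IG_I^{\rm hi}\Big\|_\beta^\beta\lesssim Z\,(aK)^{\beta/2}\max_I\|G_I\|_\beta^\beta\lesssim\frac{K^\beta N}{Z^{\beta+1}v}.$$

If $p$ lies in a selected cell for more than $CK/Z$ intervals, with $C$ large, then $\sum_IG_I^{\rm hi}\ge K/Z$ on its unit cube. By Chebyshev's inequality there are $O(N/(Zv))$ such cubes. They contain $O(N/Z)$ members with $v\le\mu^0<2v$.

Therefore the pairs $(p,t)$ with $v\le\mu^0<2v$ and a selected cell have measure $O(N/Z)$. Sum over the $O(\log1/\delta)$ values of $v$. Outside the resulting set, $\mu\le Z^{\beta+2}(\mu^*/a+a^{\beta/2}\mu^0)$, and $\eta$ is arbitrary. □

**Lemma P.4.** *Let $1\le\kappa\le d$ and $\delta\lesssim\ell\le1$. Suppose that $\|p\|\lesssim1$ on $X$, and that on all triples*

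$$|r^{(\kappa)}(t)|\gtrsim1,\qquad|r^{(i)}(t)|\lesssim\ell^{\kappa-i}\quad(0\le i<\kappa).$$

*Let $\mu[\ell]$ count the $\tilde p\in X$ with $|(\tilde p-p)^{(i)}(t)|\le\ell^{\kappa-i}$ for $0\le i<\kappa$. Then $\mu[\ell]\preceq\ell^{\kappa(\kappa+1)/2}N$.*

PROOF. Let $\kappa=1$ and $|r'(t)|\ge2c_0$. Let $\mu'$ count those $\tilde p$ that also satisfy $|(\tilde p-p)'(t)|\le c_0$. By Remark P.1(a), $\mu[\ell]\preceq\mu'$. Each such $\tilde p$ has $|(\tilde p-q)(t)|\lesssim\ell$ and $|(\tilde p-q)'(t)|\ge c_0$. For fixed $\tilde p$ and $q$, this confines $t$ to a set of measure $O(\ell)$, because $\tilde p-q$ has at most $d$ monotone pieces. So the integral of $\mu'$ over all triples is $O(\ell N^2)$, and Markov's inequality applies.

Now let $\kappa\ge2$, and assume the lemma for smaller orders. Fix a large integer $m$. At the cost of constants, $\ell=\rho^m$ with $\rho$ dyadic. Put $\ell_j=\rho^j$ and $\mu_j=\mu[\ell_j]$. Define $\mu_j^*$ as $\mu_j$, but with the condition for $i=0$ relaxed to $|(\tilde p-p)(t)|\le\ell_{j-1}^\kappa$.

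We may localize at $(\ell_j,\ell_j^\kappa)$. The local pairings satisfy the hypotheses of the lemma with $\rho^{m-j}$ in place of $\ell$, and $|X_T|\preceq\mu_j$.

First localize at $(\ell_{j-1},\ell_{j-1}^\kappa)$, and apply the case $\kappa-1$, at scale $\rho$, to the first derivatives of the local polynomials. This gives

$$\mu_j^*\preceq\rho^{\kappa(\kappa-1)/2}\mu_{j-1}.\tag{P.2}$$

Next let $\mu_j^0$ count the $\tilde p$ with $\|\tilde p-p\|\le\ell_j^\kappa$. Localize at $(\ell_j,\ell_j^\kappa)$. In local coordinates, such $\tilde p$ satisfy $|(\tilde p-p)^{(\kappa-1)}|\lesssim\ell_j^{\kappa-1}\le\rho^j$. Apply the case of order one, at scale $\rho^{\min(j,m-j)}$, to the derivatives of order $\kappa-1$. This gives

$$\mu_j^0\preceq\rho^{\min(j,m-j)}\mu_j.\tag{P.3}$$

Put $j_0=\kappa(\beta/2+1)$, and let $j_0\le j\le m-j_0$. Apply Lemma P.3 with $K=1/\ell_j$, $w=\ell_j^\kappa$ and $a=\rho^{-\kappa}$. By Remark P.1(a), (P.3) and $\mu_j\le\mu_j^*$,

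$$\mu_j\preceq\rho^\kappa\mu_j^*+\rho^{-\kappa\beta/2}\mu_j^0\preceq\rho^\kappa\mu_j^*.$$

Together with (P.2), this gives $\mu_j\preceq\rho^{\kappa(\kappa+1)/2}\mu_{j-1}$. Since $\mu_j$ is nonincreasing in $j$, we obtain $\mu[\ell]\preceq\ell^{(1-2j_0/m)\kappa(\kappa+1)/2}N$. As $\ell\gtrsim\delta$ and $m$ is arbitrary, the lemma follows. □

**Lemma P.5.** *Suppose that $N\le\delta^{-5/4}$, and that on all triples*

$$1\le\|r\|\le1/\delta,\qquad|r(t)|\le\delta,\qquad|r'(t)|\le\delta^{1/3}.$$

*Then $\int_0^1|M_t|\,dt\lesssim\delta^cN$ for some $c=c(d)>0$.*

PROOF. Put $\rho_0=4\delta$. For $i\ge1$, let $\rho_i$ be the least power of two that is at least $\max(|r^{(i)}(t)|,\delta)$. There are $O(\log^d(1/\delta))$ possible vectors $(\rho_i)$, so we may assume that the vector is the same for all triples. Let

$$w(\ell)=\max_{0\le i\le d}\rho_i\ell^i,\qquad\ell_*=\min_{i\ge1}(\rho_0/\rho_i)^{1/i}.$$

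Then $1\lesssim w(1)\lesssim1/\delta$ and $w(\ell_*)=4\delta$. Moreover,

$$\ell_*\gtrsim\min\{\delta^{2/3},(\delta/w(1))^{1/2}\}\gtrsim\delta.$$

There are points $1=\ell_0>\dots>\ell_s=\ell_*$, with $s\le d$, such that $w(\ell)=\rho_{\kappa_j}\ell^{\kappa_j}$ on $[\ell_j,\ell_{j-1}]$ for some $\kappa_j\ge1$. Here $\rho_{\kappa_j}\ge4\delta$, so $|r^{(\kappa_j)}(t)|\ge\rho_{\kappa_j}/2$. Rounding the $\ell_j$ to dyadic values changes only constants.

Localize successively at $(\ell_j,w(\ell_j))$. Each triple is thereby assigned to families $X_0\supset\dots\supset X_s\ni p$. The pairing on $X_{j-1}$ satisfies the hypotheses of Lemma P.4 with $\kappa=\kappa_j$ and $\ell=\ell_j/\ell_{j-1}$. Since $\kappa(\kappa+1)/2\ge2\kappa-1$, we get $|X_j|\preceq(\ell_j/\ell_{j-1})^{2\kappa_j-1}|X_{j-1}|$. Multiplying,

$$1\preceq N\,\frac{w(\ell_*)^2}{w(1)^2\,\ell_*}\lesssim N\delta^{4/3}\le\delta^{1/12}.$$

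Taking $\eta=1/24$ in the definition of $\preceq$ shows that all triples are exceptional. □

**Lemma P.6.** *Let $\Psi$ be a Schwartz function with $\widehat\Psi=0$ near zero. Let $\chi$ be supported in $[s-\ell,s+\ell]$, with $|\chi^{(i)}|\lesssim\ell^{-i}$ for $0\le i\le3$. Suppose that $|r^{(i)}|\lesssim\ell^{-i}$ on this interval for $2\le i\le4$. Then*

$$\Big|\int\chi(t)\Psi(r(t))\,dt\Big|\lesssim\ell\,(1+|r(s)|+\ell|r'(s)|)^{-3}.$$

PROOF. Rescale to $\ell=1$. We may assume that $H=|r(s)|+|r'(s)|$ is large. If $|r'(s)|\le H/4$, then $|r|\gtrsim H$ on the interval and we use the decay of $\Psi$. Otherwise $|r'|\gtrsim H$ there. We then integrate by parts three times, using that $\Psi$ has bounded primitives of all orders. □

The next lemma replaces the loss $D^\epsilon$ in (P.1) by a small power of $\log D$. Its purpose is that of the $\epsilon$-removal of Tao (1999), and it uses wave packets in the manner of Córdoba and Fefferman (1978). Fix a smooth $b\ge0$ supported in $(1/4,3/4)$ with $\int b=1$. Fix also a real $\psi$ with $\widehat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$.

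**Lemma P.7.** *Let $J$ be large, $1\le W\lesssim J^d$ and $1\le\lambda\le J^{2d}$. Let $X$ be a finite family of smooth functions $g=p+e$, where $p\in\mathcal P$ and $\|p\|\le2^J$. Suppose that the values $p^{(\nu)}(x_0)$ are $W$-separated, that $|e|,|e'|\le W$, and that $|e^{(i)}|\lesssim J^{di}$ for $2\le i\le4$. Put $u_g(t,y)=b(t)\psi(y-g(t))$. Then $\sum_gu_g=G+B$, with*

$$\|G\|_2^2\lesssim J^\epsilon\lambda^{1-1/d}|X|,\qquad\|B\|_1\lesssim J^\epsilon\lambda^{-1/d}|X|.$$

PROOF. Let $R=J^A$, where $A$ is a large constant depending only on $d$.

*Step 1: clusters.* Let $D_0$ be the least power of two that is at least $2^{J+2}$, and let $D_{j+1}$ be the least power of two that is at least $D_j^{39/40}$. Stop at the first $m$ with $D_m\le R^2$. Then $D_m\ge R$ and $m=O(\log J)$, uniformly in $A$.

The only cluster of level zero is $X$. A cluster of level $j\ge1$ consists of the $g$ whose $p$ lie in one cube of side $D_j$ of a randomly shifted dyadic grid. Discard $g$ if, for some $j$, $p$ is within $D_{j-1}^{19/20}$ of the boundary of its cube of side $D_j$. For some shift, only $O(R^{-1/40}|X|)$ members are discarded. We put their $u_g$ into $B$.

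Members of different children of a cluster of level $j$ now satisfy $\|p-q\|\ge D_j^{19/20}$. At level $j$, put $\ell_j=D_j^{-1/2}$ and

$$\operatorname{dist}_t(g,\tilde g)=|(g-\tilde g)(t)|+\ell_j|(g-\tilde g)'(t)|.$$

For $A$ large, differences within such a cluster have derivatives of order $i$ bounded by $O(\ell_j^{-i})$, for $2\le i\le4$. So Lemma P.6 applies to them.

*Step 2: blocked points.* Let $Q$ have level $j<m$. Put $D=D_j$ and $w=D^\theta$, where $\theta=\theta(d)\le1/20$ is chosen below. For $A$ large, $w\ge W$. Say that $g$ and $\tilde g$ *block* each other at $t\in[0,1]$ if they lie in different children of $Q$ and $\operatorname{dist}_t(g,\tilde g)\le2w$. The difference $r$ of their polynomial parts then satisfies $|r(t)|\le4w$ and $|r'(t)|\le4wD^{1/2}$.

For each $t$, choose greedily a maximal collection $M_t$ of disjoint blocking pairs. Note that $|Q|\lesssim D$. After division by $D^{19/20}$, Lemma P.5 applies with $\delta=4D^{-9/10}$. It gives $\int|M_t|\,dt\lesssim D^{-c_1}|Q|$, with $c_1=c_1(d)$.

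By maximality, the polynomial part of each blocked member is within $4w$, at $t$, of that of a paired member. So at most $2|M_t|D^{c_1/2}$ blocked members have $V_{8w}(p,t)\le D^{c_1/2}$, the count being taken in $Q$. The others are controlled by (P.1) and Markov's inequality. With $\theta=\min(c_1/4,1/20)$ we obtain, for some $c_2=c_2(d)>0$,

$$\sum_{g\in Q}\Big(|\{t:g\text{ is blocked at }t\}|+\frac1w\Big)\lesssim D^{-c_2}|Q|.\tag{P.4}$$

*Step 3: the last level.* Let $Q$ have level $m$, and put $\ell=\ell_m$ and

$$\Theta_g(t)=\sum_{\tilde g\in Q}(1+\operatorname{dist}_t(g,\tilde g))^{-3}.$$

This function varies by a bounded factor on intervals of length $\ell$. Also $\Theta_g(t)\lesssim\sum_{i\ge0}8^{-i}V_{2^{i+2}W}(p,t)$. Hence (P.1), with a sufficiently small exponent, gives

$$\ell\sum_{g\in Q}\ \sum_{s\in\ell\mathbb Z\cap[0,1]}\Theta_g(s)^{1/d}\lesssim J^\epsilon|Q|.$$

Split $u_g$ by a smooth partition of unity in $t$ subordinate to the intervals $[s-\ell,s+\ell]$. Let $u_g^\circ$ be the sum of the pieces with $\Theta_g(s)\le\lambda$. By Lemma P.6, two pieces over the same $s$ have inner product $O(\ell(1+\operatorname{dist}_s(g,\tilde g))^{-3})$. Therefore

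$$\Big\|\sum_{g\in Q}u_g^\circ\Big\|_2^2\lesssim J^\epsilon\lambda^{1-1/d}|Q|,\qquad\sum_{g\in Q}\|u_g-u_g^\circ\|_1\lesssim J^\epsilon\lambda^{-1/d}|Q|.\tag{P.5}$$

*Step 4: orthogonality.* Fix a real smooth $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. Fix a real even $\zeta$ with $\widehat\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ and $2\pi\widehat\zeta(\xi)^2\le|\xi|$, with equality on the support of $\widehat\psi$.

Let $Q$ have level $j<m$, put $\ell=\ell_j$, and fix one polynomial part $p_Q$ from $Q$. For $z=(s,x,v)\in\mathbb R^3$, let $p_z$ differ from $p_Q$ by an affine function and satisfy $p_z(s)=x$, $p_z'(s)=v$. Define

$$\omega_z(t,y)=\chi\Big(\frac{t-s}{\ell}\Big)\zeta(y-p_z(t)),\qquad dz=\ell^{-1}ds\,dx\,dv,\qquad\mathcal Au(z)=\langle u,\omega_z\rangle.$$

Integrating successively in $x$, $v$ and $s$ shows that $\mathcal A^*\mathcal A$ is the Fourier multiplier $2\pi\widehat\zeta(\xi)^2/|\xi|$ in the variable $y$. Thus $\mathcal A$ is a contraction on $L^2$, and $\mathcal A^*\mathcal Au_g^\circ=u_g^\circ$.

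For a child $Q'$ of $Q$, let $\Omega_{Q'}$ be the set of $z$ with $s\in[0,1]$ such that $\operatorname{dist}_s(g,p_z)\le w$ for some $g\in Q'$ and for no $g\in Q\setminus Q'$. Put $T_{Q'}=\mathcal A^*1_{\Omega_{Q'}}\mathcal A$. The sets $\Omega_{Q'}$ are disjoint, so for arbitrary $G_{Q'}\in L^2$,

$$\Big\|\sum_{Q'}T_{Q'}G_{Q'}\Big\|_2^2\le\sum_{Q'}\|G_{Q'}\|_2^2.\tag{P.6}$$

If $Q_0\supset\dots\supset Q_m$ are the clusters containing $g$, write $T_j=T_{Q_j}$. Define

$$G=\sum_gT_1\cdots T_mu_g^\circ.$$

Iterating (P.6) and using (P.5) gives the required bound on $\|G\|_2^2$.

*Step 5: the error.* For $Q$ as in Step 4, let $\|u\|_Q$ be the infimum of $\ell\int|c(z)|\,dz$ over all representations $u=\int c(z)\omega_z\,dz$ with $s\in[0,1]$. Clearly $\|u\|_1\lesssim\|u\|_Q$.

For $g\in Q'$, Lemma P.6 gives $|\mathcal Au_g^\circ(z)|\lesssim\ell(1+\operatorname{dist}_s(g,p_z))^{-3}$. If $g$ is not blocked at $s$, every $z$ over $s$ with $\operatorname{dist}_s(g,p_z)\le w$ belongs to $\Omega_{Q'}$. Integrating over the complement of $\Omega_{Q'}$,

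$$\|(1-T_{Q'})u_g^\circ\|_Q\lesssim|\{s:g\text{ is blocked at }s\}|+1/w.\tag{P.7}$$

If $Q'$ has level $j+1<m$, the same estimate applies to each of its own packets $\omega'$, whose length is $\ell_{j+1}\ge\ell$. It gives $\|T_{Q'}\omega'\|_Q\lesssim\ell_{j+1}$. Hence $\|T_{Q'}u\|_Q\le C_1\|u\|_{Q'}$ for all $u$, with $C_1\ge1$ independent of $A$.

Now use the identity

$$1-T_1\cdots T_m=\sum_{j=1}^mT_1\cdots T_{j-1}(1-T_j).$$

By (P.4) and (P.7),

$$\sum_g\|u_g^\circ-T_1\cdots T_mu_g^\circ\|_1\lesssim C_1^mR^{-c_2}|X|.$$

Since $C_1^m=J^{O(1)}$, we can choose $A$ so that this error and that of Step 1 are $O(J^{-2}|X|)$. As $J^{-2}\le\lambda^{-1/d}$, the bound on $B$ follows from (P.5). □

PROOF OF THEOREM 4.2. Put $\tau=(\log N)^{-d}$. We may assume that $N$ is large, since $|E|\ge2\tau$.

For $d=1$ we use Córdoba's argument. Order the functions by the slopes of the $p_i$, keep every fourth one, and renumber. Then $(g_i-g_j)'\ge2(i-j)$ almost everywhere for $i>j$. So two strips of half-width $\tau$ meet in area $O(\tau^2/|i-j|)$. The Cauchy–Schwarz inequality gives

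$$|E|\gtrsim\frac{(N\tau)^2}{N\tau+N\tau^2\log N}\gtrsim N\tau.$$

Let $d\ge2$ and $\epsilon\le1/2$. Extend each $e_i$ to $\mathbb R$ with the same bounds, and mollify it at scale $\tau/2$. Then $E$ contains the strips of half-width $\tau/2$ around the new graphs, and $|e_i^{(l)}|\lesssim\tau^{1-l}$ for $l\ge1$.

Join $g_i$ to $g_j$ if $\|p_i-p_j\|\le N^{4d}$. By Remez's inequality, strips from different connected components meet in area $O(N^{-4})$. It therefore suffices to show, for each component $Y$, that the union $E_Y$ of its strips satisfies

$$|E_Y|\gtrsim|Y|\,J^{-d-2d\epsilon},\qquad J=\lceil(8d+4)\log N\rceil.\tag{P.8}$$

Subtracting a common polynomial preserves areas, so we may assume that $\|p\|\le N^{4d+1}$ on $Y$.

Let $\vartheta$ be real and even, with $\widehat\vartheta\in C_c^\infty$ equal to one near zero. Write $\vartheta_a=a^{-1}\vartheta(\cdot/a)$, and put

$$\Phi_a(t,y)=\sum_{g\in Y}b(t)\vartheta_a(y-g(t)).$$

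For $a_0=c\tau$ with $c$ small, $\int_{E_Y}\Phi_{a_0}\ge3|Y|/4$. For $a\ge CN$ with $C$ large, $|\int_{E_Y}\Phi_a|\le|Y|/4$, because $|E_Y|\le N$. So, summing over $O(J)$ values $a=2^ja_0$,

$$|Y|/2\le\sum_a\langle1_{E_Y},\Phi_a-\Phi_{2a}\rangle=\sum_a\langle f_a,\Phi_a-\Phi_{2a}\rangle.\tag{P.9}$$

Here $\psi=\vartheta-\vartheta_2$, and $f_a$ is the convolution in $y$ of $1_{E_Y}$ with $a^{-1}\tilde\psi(\cdot/a)$. The function $\tilde\psi$ is real and even, and its Fourier transform lies in $C_c^\infty(\mathbb R\setminus\{0\})$ and equals one on the support of $\widehat\psi$. Thus $|f_a|\lesssim1$ and $\sum_a\|f_a\|_2^2\lesssim|E_Y|$.

We split $\Phi_a-\Phi_{2a}=G_a+B_a$ by applying Lemma P.7 to the functions $g/a$.

For the $O(\log J)$ values $a\le1$, take $W=1/a$ and $\lambda=J^{2d\epsilon}$. Undoing the rescaling,

$$\|G_a\|_2^2\lesssim a^{-1}J^{2d\epsilon}|Y|,\qquad\|B_a\|_1\lesssim J^{-\epsilon}|Y|.$$

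For $a>1$, order $Y$ by the values $p^{(\nu)}(x_0)$ and divide it cyclically into $\lceil a\rceil$ subfamilies. In each of them these values are $a$-separated. Apply the lemma to each subfamily with $W=1$ and $\lambda=J^{d+2d\epsilon}$. The factor $a^{-1}$ from the rescaling cancels the factor $\lceil a\rceil$ from the Cauchy–Schwarz inequality, so

$$\|G_a\|_2^2\lesssim J^{d-1+2d\epsilon}|Y|,\qquad\|B_a\|_1\lesssim J^{-1-\epsilon}|Y|.$$

Altogether, $\sum_a\|G_a\|_2^2\lesssim J^{d+2d\epsilon}|Y|$ and $\sum_a\|B_a\|_1\lesssim J^{-\epsilon}(\log J)|Y|$. For large $N$, (P.9) now gives

$$|Y|\lesssim\big(|E_Y|\,J^{d+2d\epsilon}|Y|\big)^{1/2}.$$

This is (P.8), and $\epsilon$ is arbitrary. □

PROOF OF THEOREM 4.1. By **A.1**, for large $n$ each block contains at least $ch\sqrt n$ design points. By **A.2**, each observation satisfies $|y_i-\varphi(t_i)|\le\sigma$ with probability at least $\alpha/2$. Chernoff's bound shows that $\varphi$ is compatible with probability at least $1-\lceil\sqrt n\,\rceil\exp(-c\alpha h\sqrt n/16)$. This proves the first claim.

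We may assume that $\epsilon\le1$. Put $N=\lceil C\Lambda^\epsilon/\alpha\rceil$, with $C\ge1$. Suppose that $N$ compatible functions have $\Delta$-separated $\nu$-th derivatives at $t_0$. Map the window onto $[0,1]$ and divide the functions by $U$. Since $Lh^k\le U$, Taylor expansion at the image of $t_0$ shows that the resulting $g_1,\dots,g_N$ satisfy the hypotheses of Theorem 4.2. The tolerance $\sigma$ becomes $\tau_0=\Lambda^{-d}\ge(\log N)^{-d}$.

Call $x$ *exceptional* if some difference $g=g_i-g_j$ has $|g(x)|>3\tau_0$, while $|g(x')|\le2\tau_0$ for some $x'$ in the same block. If $\|p_i-p_j\|\le n^{1/4}$, then $g$ varies by $O(n^{-1/4})$ on a block, so this cannot occur for large $n$. Otherwise $x'$ lies in $\{|p_i-p_j|\le4\}$, a union of at most $d$ intervals of total length $O(n^{-1/(4d)})$. The exceptional set therefore has measure $O(N^2n^{-1/(4d)})$, whatever the sample.

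At any other $x$, take a maximal collection of the $g_i$ whose values are mutually more than $3\tau_0$ apart. No observation of the block is within $\tau_0$ of two of them, so compatibility allows at most $4/\alpha$ of them. The section of $E$ at $x$ thus has length at most $32\tau_0/\alpha$. For large $n$ it follows that $|E|\le33\tau_0/\alpha$, and Theorem 4.2 gives

$$N(\log N)^{-d-\epsilon}\lesssim\alpha^{-1}\Lambda^{-d}.$$

Since $\log N\le(2+\log2C)\Lambda$, the left side is at least $C(2+\log2C)^{-d-1}\alpha^{-1}\Lambda^{-d}$. This is a contradiction for large $C$.

Hence a maximal $\Delta$-separated subset of $\widehat S$ has fewer than $N$ points, and the intervals of radius $\Delta$ around them cover $\widehat S$. For $k=2$ the same argument applies with $\epsilon=0$. □
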